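# A Short Proof of the Quota and Cost Guarantees for Online Carbon Trading at EV Charging Stations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan, Huang, Li, Fan, and Chen proposed an online rule for an electric vehicle (EV) charging station that draws power in every slot but buys carbon allowances only at intervals. Their main result is that the rule respects the emission quota and comes within $A_2/V_2$ of the offline cost. This note gives a short, self-contained proof. The quota bound is a single induction. The cost bound follows from weak duality and one observation: the carbon queue cannot fall between two trades, and the dual function of emissions is nondecreasing. No stationary comparison policy or multi-slot drift estimate is needed, and the constant $A_2$ holds for every trading period. The printed statements are false without further hypotheses. We supply these hypotheses and give counterexamples to the unqualified statements.

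## I. Introduction

A charging station under cap-and-trade accumulates emissions in every slot and can offset them only when the market is open. Yan et al. [1] model the footprint as a battery and control it through a virtual queue. Their main result consists of a quota guarantee [1, Proposition 3] and a cost guarantee [1, Proposition 4].

Guarantees of this kind are usually proved by Lyapunov optimization [2]. Urgaonkar et al. [3] kept a battery within its limits by a threshold induction on a shifted queue, and Qin et al. [4] extended the method to lossy storage. The cost analysis in [3] relaxes the offline problem and then invokes an existence theorem for an optimal stationary randomized policy. Reference [1] instead treats the increments of the offline optimum as independent and identically distributed (i.i.d.). This is not justified when purchases are confined to every $K$th slot.

A shorter route regards the queue as a Lagrange multiplier. Weak duality and a telescoping square then bound the cost, as shown by Nedić and Ozdaglar [5] for deterministic programs and by Ribeiro [6] for stochastic ones; see also [7]. However, that argument uses the same dual function in every slot, so it covers one time scale only.

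For two time scales, Wang et al. [8] and Ma et al. [9] freeze the queue over a frame and estimate the resulting error. In [9, Theorem 2], this adds a term linear in the frame length to the drift constant. Such an estimate would not recover the constant claimed in [1].

This note makes two contributions.

1) *Short proof.* We handle the second time scale with one monotonicity inequality. The threshold idea is from [3], and the duality argument is from [5], [6]. With trading in every slot, our cost proof reduces to that known argument. The monotonicity step, for which we know no earlier source, makes the two-time-scale case almost as short and loses nothing in the constant.

2) *Precise hypotheses.* The literal statements in [1] cannot be proved, because they have counterexamples. We obtain their conclusions, with the same constant, under the assumptions used in the appendices of [1]. For the cost bound we take the periodic trading calendar of its case study. We also allow unavoidable grid consumption, which its feasibility proof excludes.

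## II. Two-Stage Framework: Offline Model

### A. Stage 1: Charging Flexibility

Stage 1 of [1] supplies an interval $[\check p_{d,t},\hat p_{d,t}]$ for the total charging power. We take these intervals as data and use no result about Stage 1.

Let $\bar p^r_t$ be the available renewable power, $\rho_t>0$ the carbon intensity, and $p^g_t\ge0$ the grid power. The emission $a_t=\rho_tp^g_t\Delta t$ ranges over $[\ell_t,u_t]$, where

$$
\ell_t=\rho_t\Delta t\max\{\check p_{d,t}-\bar p^r_t,0\},\qquad u_t=\rho_t\Delta t\,\hat p_{d,t}.
$$

Let $L$ and $U$ be constants with $\ell_t\le L$ and $u_t\le U$. Thus $L$ bounds the emission that cannot be avoided in one slot.

### B. Stage 2: Emissions and Carbon Trading

Let $\pi^e_t$ and $\pi^c_t$ be the electricity and carbon prices, and put $q_t=\pi^e_t/\rho_t$. The station buys $b_t$ allowances, and $\mathcal T_C$ is the set of trading slots. The cost in slot $t$ is $C_t=q_ta_t+\pi^c_tb_t$. From a fixed initial footprint $c_1$, the constraints are

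$$
\ell_t\le a_t\le u_t,\qquad 0\le b_t\le M\,\mathbf 1_{\{t\in\mathcal T_C\}},\tag{1}
$$

$$
c_{t+1}=c_t+a_t-b_t,\qquad 0\le c_t\le c^{\max}.\tag{2}
$$

The offline value is

$$
C^*=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[C_t].
$$

The infimum is over all policies satisfying (1) and (2), including those that know the entire future.

## III. Online Algorithm and Its Guarantees

### A. Virtual Carbon Queue

Fix a weight $V\ge0$ and a shift $\phi_t$, and set $H_t=c_t-\phi_t$. In each slot, the rule of [1] minimizes

$$
VC_t+H_t(a_t-b_t)=(Vq_t+H_t)a_t+(V\pi^c_t-H_t)b_t\tag{3}
$$

subject to (1) alone. Ties may be broken in any way that does not use future data. Write

$$
A=\tfrac12\max\{U^2,M^2\}.
$$

Our $M$, $V$, and $A$ are the quantities $m^{b,max}$, $V_2$, and $A_2$ of [1].

### B. Analysis of Feasibility

Suppose that any $K$ consecutive slots include a trading slot. Let $r_t\in\{0,\dots,K-1\}$ be the wait from $t$ to the first trading slot at or after $t$. If $L=0$, the calendar may be arbitrary, and all multiples of $L$ below are read as zero.

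**Proposition 1.** *Assume $0\le\pi^c_t\le\bar\pi^c$, $q_t\ge-\bar\pi^c$, and $M\le\phi_t\le\bar\phi$ for all $t$. If*

$$
KL\le M,\qquad \bar\phi+V\bar\pi^c+U+(K-1)L\le c^{\max},\tag{4}
$$

*and $0\le c_1\le c^{\max}-r_1L$, then the online rule satisfies $0\le c_t\le c^{\max}$ for every $t$ and every data sequence.*

Appendix A contains the proof.

To recover the quota guarantee of [1], let $\bar\pi^e\ge0$ bound the electricity price from above and take its shift

$$
\phi_t=M+V\bar\pi^e/\rho_t.\tag{5}
$$

Case 3 of [1, Appendix C] assumes that zero grid power is available, that is, $L=0$. With $\bar\phi=M+V\bar\pi^e/\rho^{\min}$, condition (4) then becomes

$$
0\le V\le\frac{c^{\max}-M-U}{\bar\pi^c+\bar\pi^e/\rho^{\min}}.\tag{6}
$$

This is the range used in Case 2 of that appendix. The printed proposition omits $-U$ from the numerator, and Example 1 below shows that the term is needed.

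### C. Analysis of Performance

Let $\widehat C=\limsup_{T\to\infty}T^{-1}\sum_{t\le T}\mathbb E[C_t]$ be the cost of the online rule.

**Proposition 2.** *Let $\mathcal T_C=\{K,2K,\dots\}$ and $V>0$, and let the shift be any constant. Assume that the vectors $\omega_t=(q_t,\pi^c_t,\ell_t,u_t)$ are bounded and i.i.d. Then, for every multiple $T$ of $K$,*

$$
\frac1T\sum_{t=1}^T\mathbb E[C_t]\le C^*+\frac AV+\frac{H_1^2}{2VT}.\tag{7}
$$

*If the hypotheses of Proposition 1 also hold, then*

$$
0\le\widehat C-C^*\le A/V.\tag{8}
$$

Appendix B contains the proof.

Both the i.i.d. assumption and the constant shift come from the proof in [1]. The first is invoked in its Appendix D. The second is equivalent to its queue recursion $H_{t+1}=H_t+a_t-b_t$. In particular, the constant shift $\phi=M+V\bar\pi^e/\rho^{\min}$ gives both guarantees when $L=0$ and $V>0$ satisfies (6).

The intervals produced by a particular Stage 1 algorithm need not be i.i.d. In that case Proposition 1 still applies, but Proposition 2 makes no claim.

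## IV. Case Studies

### A. System Setup

The following examples are exact calculations. Unless stated otherwise, $K=1$, $\Delta t=\rho_t=1$, and the shift is (5).

### B. Analysis of the Quota Conditions

*Example 1 (the printed range of $V$).* Take $L=0$, $U=M=1$, $c^{\max}=2$, $\bar\pi^e=8$, and $\pi^c_t=\bar\pi^c=2$. The printed range allows $V=0.1$, which gives $\phi=1.8$.

Let $c_1=0$. In the first three slots, let $q_t=1$ and $u_t=0.5,1,1$. By (3), the rule emits fully when $c_t<1.7$ and buys nothing when $c_t<2$. The footprint runs through $0,\ 0.5,\ 1.5,\ 2.5$ and exceeds the quota.

*Example 2 (unavoidable emissions).* Trade in every third slot. Take $\ell_t=u_t=1$, $M=3$, $V=1$, and both prices and their bounds equal to $1$. Then $\phi=4$, and $c^{\max}=6$ satisfies (6).

Start at $c_1=3-\varepsilon$ with $0<\varepsilon<1$. Buying $3$ at every opportunity is feasible. The online rule buys nothing at $t=3$, because $c_3<5$, and so reaches $c_6=8-\varepsilon$. Condition (4) asks for $c^{\max}\ge8$, so its reserve $(K-1)L$ is exact here.

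### C. Impact of the Shift, the Data, and the Calendar

*Example 3 (a varying shift).* Let $p^g_t\in[0,1]$, $M=1$, $\pi^c_t=\bar\pi^c=1$, $\bar\pi^e=4$, and $c^{\max}=5+5V$. Draw $(\rho_t,\pi^e_t)$ independently and uniformly from $\{(1,1),(4,4)\}$. Then (6) holds, $A=8$, and $C^*=0$.

With the varying shift (5), the rule emits one unit in the first state if $c_t<1+3V$. It buys one unit in the second state if $c_t>1+2V$. Every $c_t$ satisfies at least one of these inequalities, so $\widehat C\ge1/2$. Hence (8) fails for $V>16$.

*Example 4 (dependent data or an irregular calendar).* Take $V=10$, $U=1$, $M=2$, $\bar\pi^e=1$, $\bar\pi^c=2$, $c^{\max}=33$, and $c_1=30$. Then $\phi=12$ and $A/V=0.2$. Divide time into alternating blocks of 30 slots.

In both cases below, a purchase requires $c_t\ge22$. Together with Proposition 1, this gives $20\le c_t\le33$. In particular, online purchases and emissions have equal long-run averages.

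(a) Let $\ell_t=u_t=q_t=1$, with carbon price $1$ in odd blocks and $2$ in even blocks. Buying $2$ per slot in odd blocks is feasible and costs $2$ per slot on average. The online footprint can rise by at most $13$, so the rule buys at least $17$ units in each even block. Thus $\widehat C-C^*\ge17/60>0.2$.

(b) Let the data be constant, with $[\ell_t,u_t]=[0,1]$, $q_t=-2$, and $\pi^c_t=1$. Open the market only in odd blocks. Emitting $1$ in every slot and buying $2$ in every open slot is feasible, with average cost $-1$. The online rule emits at most $30+13$ units per pair of blocks, so $\widehat C\ge-43/60$. Again the gap exceeds $0.2$.

### D. Sharpness of the Constant

*Example 5.* Let $K\in\{1,2\}$, $U=M=V=1$, $[\ell_t,u_t]=[0,1]$, and $c^{\max}=3$. Set both prices and their bounds to $p\in(0,1/2)$, and start at $H_1=-1/2$.

The rule alternately emits one unit and buys one unit, so $\widehat C=p$, while $C^*=0$. As $p\uparrow1/2$, the gap tends to $A/V$.

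## V. Conclusion

The quota and cost guarantees of [1], with their hypotheses made explicit, have short elementary proofs. Three points emerge.

1) One invariant gives feasibility for arbitrary data sequences, including those with unavoidable emissions.

2) Monotonicity between trades replaces the frame analysis and gives the gap $A_2/V_2$ for every trading period.

3) The corrected range of $V_2$ is needed for feasibility. The cost bound can fail if the constant shift, the i.i.d. assumption, or the periodic calendar is simply dropped.

## Appendix A: Proof of Proposition 1

We show by induction that $0\le c_t\le c^{\max}-r_tL$. This holds at $t=1$.

If $c_t<M$, then $H_t<0$, and (3) gives $b_t=0$. Hence $b_t\le c_t$ in every case, and $c_{t+1}\ge0$.

If $H_t\le V\bar\pi^c$, then (4) gives

$$
c_{t+1}\le\bar\phi+V\bar\pi^c+U\le c^{\max}-(K-1)L\le c^{\max}-r_{t+1}L.
$$

If $H_t>V\bar\pi^c$, then (3) gives $a_t=\ell_t\le L$, and $b_t=M$ whenever the market is open. In a closed slot, $c_t$ rises by at most $L$ while $r_tL$ falls by $L$, so the bound persists. In an open slot,

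$$
c_{t+1}\le c^{\max}+L-M\le c^{\max}-(K-1)L\le c^{\max}-r_{t+1}L.\qquad\blacksquare
$$

## Appendix B: Proof of Proposition 2

For real $h$, define

$$
f(h)=\mathbb E\min_{\ell_1\le a\le u_1}(Vq_1+h)a,\qquad
g(h)=\mathbb E\min_{0\le b\le M}(V\pi^c_1-h)b.
$$

Because $a\ge0$, the function $f$ is nondecreasing.

**Step 1: Weak duality.** Fix $h$ and a feasible offline policy, marked by primes. In each slot, $VC'_t+h(a'_t-b'_t)$ is at least its minimum over (1). Taking expectations and summing gives

$$
V\sum_{t=1}^T\mathbb E[C'_t]+h\,\mathbb E[c'_{T+1}-c_1]\ge Tf(h)+\lfloor T/K\rfloor g(h).
$$

The footprint $c'_{T+1}$ is bounded. Divide by $T$, let $T\to\infty$, and take the infimum over policies:

$$
Kf(h)+g(h)\le KVC^*\qquad\text{for every real }h.\tag{B.1}
$$

**Step 2: Monotonicity.** For the online rule, put $m_t=a_t-b_t=H_{t+1}-H_t$. The rule minimizes (3), and $H_t$ is independent of $\omega_t$. Therefore

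$$
\mathbb E[VC_t+H_tm_t]=\mathbb E\big[f(H_t)+\mathbf 1_{\{t\in\mathcal T_C\}}\,g(H_t)\big].
$$

Consider the $K$ slots ending at a trading slot $\tau$. None of them before $\tau$ allows a purchase, so $H_t\le H_\tau$ throughout. Since $f$ is nondecreasing, (B.1) gives

$$
\sum_{t=\tau-K+1}^{\tau}\mathbb E[VC_t+H_tm_t]\le\mathbb E\big[Kf(H_\tau)+g(H_\tau)\big]\le KVC^*.\tag{B.2}
$$

**Step 3: Telescoping.** Since $-M\le m_t\le U$,

$$
\sum_{t=1}^TH_tm_t=\frac{H_{T+1}^2-H_1^2}{2}-\frac12\sum_{t=1}^Tm_t^2\ge-\frac{H_1^2}{2}-TA.
$$

Summing (B.2) over $\tau=K,2K,\dots,T$ and applying this inequality proves (7).

The slot costs are bounded, so an incomplete final period does not affect $\widehat C$. Hence $\widehat C\le C^*+A/V$. Under Proposition 1 the online rule is itself feasible, so $C^*\le\widehat C$. This proves (8). $\blacksquare$
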